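\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tg}{\tau_\gamma}
\newcommand{\nnu}[1]{\|#1\|_*}
\newcommand{\nsp}[1]{\|#1\|_2}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nd}[1]{\|#1\|_\dagger}
\newcommand{\nsup}[1]{\|#1\|_\infty}
\newcommand{\no}[1]{\|#1\|_\circ}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}

\title{A Product-Rule Proof of the Finite-Time Bounds for\\
Importance-Corrected Momentum Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

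\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Dong, Wang,
and Cui for importance-corrected momentum actor-critic on one Markovian
trajectory. Up to an explicit floor, the expected gradient norm averaged over
$K$ updates is $\mathcal O(K^{-1/3})$ for normalized steps and
$\mathcal O(K^{-1/4})$ for unnormalized steps. One pathwise identity gives both
the variance of the gradient estimator and a formula for its bias as a sum of
products of Markov operators. The product rule for bounded Lipschitz maps then
gives the size and the Lipschitz constant of the bias together, and it also
gives the smoothness of the return. The assumptions, the algorithm, and the
stepsize ranges are unchanged, and no constant increases. In the Lipschitz
constant of the bias, the factor $\tau^2(1-\gamma)^{-2}$ improves to
$(\tau+(1-\gamma)^{-1})^2$, where $\tau$ is the mixing time and $\gamma$ is the
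discount factor.
\end{abstract}

\noindent\textbf{Keywords:} Actor-critic methods, importance-corrected momentum,
eligibility traces, Markov operators

\section{Introduction}\label{sec:intro}

An actor-critic (AC) method follows an estimate of the policy gradient (PG)
built with the help of a learned value function~\cite{KT,SMSM}. Momentum
averages the noise of this estimate, and the STORM correction~\cite{CO} removes
the lag caused by averaging. For policies, the correction requires importance
weights, which leads to importance-corrected momentum (ICM)~\cite{HGPH,YLLZ}.
Normalized steps~\cite{CM} keep these weights bounded~\cite{BFH}, and other
STORM-type policy updates are studied in~\cite{CPR,KDC}. Dong, Wang, and
Cui~\cite{DWC} treated ICM with a bootstrapped critic on a trajectory that is
cut into frames of $T$ transitions and is never restarted. Their main results,
Theorems~9 and~10 of~\cite{DWC}, give the rate $K^{-1/3}$ for normalized steps
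and $K^{-1/4}$ for unnormalized steps, each up to a floor. We know of no other
proof of these results.

\medskip\noindent\textbf{Research gaps.}
The two theorems rest on eight lemmas in~\cite{DWC}. Most of the length arises
in three places.
\begin{itemize}
\item[i.] Lipschitz estimates are proved one object at a time. Smoothness of the
return comes from comparing laws of trajectories, following~\cite{ZKZB}. The
crucial $\mathcal O(1/T)$ Lipschitz bound on the frame bias takes a separate
four-step argument, which includes differences of differences of state
distributions.
\item[ii.] The mean and the variance of the estimator are analyzed separately.
The variance requires an oracle estimator, a moment lemma for Markov chains, two
interleaved martingales, and a third martingale for the critic.
\item[iii.] Two supporting steps take detours. The momentum is compared with the
true gradient, so a distribution mismatch enters its recursion and must be
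telescoped out. The critic is bounded through the nonsingularity of two linear
systems and an identity between their inverses.
\end{itemize}

\noindent\textbf{Our contributions.}
We prove both theorems, with their explicit constants, from four short lemmas.
No result of~\cite{DWC} is assumed.
\begin{itemize}
\item \emph{Lipschitz constants by addition.} Under products, bounds multiply
and relative Lipschitz constants add. Once a few basic operators are estimated,
the smoothness of the return and the Lipschitz bound on the bias are read off
from their formulas.
\item \emph{One identity for bias and noise.} The estimator, critic included, is
the sum of a state average, one martingale, and one boundary term. Its mean and
its variance both follow from this identity.
\item \emph{Direct supporting estimates.} We compare the momentum with the
stationary gradient, so the mismatch never enters the recursion, and one
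mean-square bound serves both theorems. The critic is bounded without inverting
a matrix.
\end{itemize}

The tools are classical. The product rule is textbook material~\cite{Wea}, and
actor eligibility traces appear in~\cite{KK,BB}; Lemma~17 of~\cite{DWC} uses the
same reordering for its oracle estimator. Contraction modulo constants and the
telescoping of kernel powers are standard for Markov
chains~\cite{BMP,Mit,HM,CCGGR}, and~\cite{DWC} uses them for measures. From
\cite{DWC} we keep the split of the bias into a mismatch and a frame bias, and
the idea of varying the policy while the critic and the start state stay fixed.
The importance-weight estimate and the final ascent arguments are already short
there, and we repeat them for completeness. Notation is listed in
Appendix~\ref{app:notation}.

\section{Problem Description}\label{sec:problem}

A Markov decision process has measurable state and action spaces $\mathcal S$
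and $\mathcal A$, transition kernel $\PP$, reward $r$ with $|r|\le R_r$,
discount factor $\gamma\in(0,1)$, and initial law $\rho$. Policies $\pi_W$ are
indexed by $W\in\R^{m\times n}$ and have scores
$\psi_W(s,a):=\nabla\log\pi_W(a|s)$. Put $\tg:=1/(1-\gamma)$, so that
$1+\gamma\tg=\tg$. On bounded scalar or matrix-valued functions, define
\begin{gather*}
(\PP f)(s,a):=\int f(s')\,\PP(ds'|s,a),\qquad
(\Pi_Wf)(s):=\int f(s,a)\,\pi_W(da|s),\\
P_W:=\Pi_W\PP,\qquad Z_W:=\sum_{t\ge0}\gamma^tP_W^t=(I-\gamma P_W)^{-1}.
\end{gather*}
We often omit the subscript $W$. The value functions and the normalized return
are
\begin{equation}\label{eq:values}
V=Z\Pi r=\Pi Q,\qquad Q=r+\gamma\PP V,\qquad J=(1-\gamma)\rho V.
\end{equation}

\noindent\textbf{Policy gradient theorem.}
The score has mean zero, $\Pi\psi=0$, and the PG formula~\cite{SMSM} reads
\begin{equation}\label{eq:pg}
\nabla J=(1-\gamma)\rho Zq,\qquad q:=\Pi(\psi Q)=\Pi\big(\psi(Q-V)\big).
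\end{equation}
Appendix~\ref{app:types} checks both facts under the assumptions below. With
$\mu_W$ the stationary law of $P_W$, the stationary gradient and the mismatch
are
\[
g(W):=\mu_Wq_W,\qquad \epsilon_{\rm dist}:=\sup_W\nnu{g(W)-\nabla J(W)}.
\]

\noindent\textbf{Linear function approximation.}
A critic $v\in\R^d$ estimates $V_W(s)$ by $\phi(s)^\top v$, where the features
obey $\nsp{\phi(s)}\le1$.

\section{The ICM-AC Method on a Single Trajectory}\label{sec:method}

This section restates the algorithm of~\cite{DWC}. Fix $W_1$ and $T\ge1$. A
frame is a path $O=(s_0,a_0,\dots,a_{T-1},s_T)$. Frame $O_0$ starts from $\rho$
and follows $\pi_{W_1}$. For $1\le k\le K$, frame $O_k$ starts from
$s_{k,0}=s_{k-1,T}$ and follows $\pi_{W_k}$. Let $\F_k:=\sigma(O_0,\dots,O_k)$.

\subsection{Ridge-Regularized Pathwise LSTD Critic}

Given a ridge parameter $\lambda>0$, the least-squares temporal-difference
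(LSTD) data of frame $k$ are
\begin{gather*}
\Phi_k=T^{-1/2}[\phi(s_{k,0}),\dots,\phi(s_{k,T-1})],\qquad
\Phi_k'=T^{-1/2}[\phi(s_{k,1}),\dots,\phi(s_{k,T-1}),0],\\
r_k=T^{-1/2}\big(r(s_{k,t},a_{k,t})\big)_{t<T},\qquad
H_k=(\Phi_k-\gamma\Phi_k')^\top\Phi_k+\lambda I.
\end{gather*}
Take an $\F_k$-measurable positive scaling $c_k\ge\nsp{H_k}$ and an integer
$\kappa_1\ge2$. The Newton--Schulz recursion is
\begin{equation}\label{eq:ns}
X_{k,0}=H_k^\top/c_k^2,\qquad E_{k,p}=I-H_kX_{k,p},\qquad
X_{k,p+1}=X_{k,p}\sum_{i<\kappa_1}E_{k,p}^i.
\end{equation}
The critic is $v_k:=\Phi_kX_{k,p}r_k$, for any prescribed number $p\ge0$ of
recursions.

\subsection{Gradient Estimator and Importance-Corrected Momentum}

For a frame $O$ and a critic $v$, set
\begin{equation}\label{eq:estimator}
\begin{split}
\hat\delta_t&:=\sum_{i=t}^{T-1}\gamma^{i-t}r(s_i,a_i)
 +\gamma^{T-t}\phi(s_T)^\top v-\phi(s_t)^\top v,\\
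\hat g(W,v;O)&:=\frac1T\sum_{t<T}\hat\delta_t\,\psi_W(s_t,a_t).
\end{split}
\end{equation}
Frame $k$ uses the previous critic to form $G_k:=\hat g(W_k,v_{k-1};O_k)$ and,
if $k\ge2$,
\[
\widetilde G_k:=w_k\,\hat g(W_{k-1},v_{k-1};O_k),\qquad
w_k:=\prod_{t<T}\frac{\pi_{W_{k-1}}(a_{k,t}|s_{k,t})}{\pi_{W_k}(a_{k,t}|s_{k,t})}.
\]
For a momentum factor $\eta\in[0,1)$, the ICM is given by $M_1=G_1$ and
\begin{equation}\label{eq:icm}
M_k=\eta M_{k-1}+(1-\eta)G_k+\eta(G_k-\widetilde G_k),\qquad k\ge2.
\end{equation}

\subsection{Normalized and Unnormalized Actors}

Let $\|\cdot\|$ be any matrix norm with $\|\cdot\|\ge\nsp{\cdot}$. Denote its
dual by $\nd{\cdot}$, and put $\kappa_\dagger:=\sup_{X\ne0}\nd X/\nf X$.

\begin{definition}[Actor updates~\cite{DWC}]\label{def:steps}
In both cases below, $N_k$ and $\beta_k$ are $\F_k$-measurable, and the
conditions hold on every sample path.
\begin{itemize}
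\item[(i)] A \emph{normalized} update with parameters $\beta>0$ and $\chi\ge1$
is $W_{k+1}=W_k+\beta N_k$, where $\|N_k\|\le1$ and
$\ip{M_k,N_k}\ge\nd{M_k}/\chi$.
\item[(ii)] An \emph{unnormalized} update with parameters $\bar\beta>0$,
$\vartheta\ge1$, and $V_u\ge0$ is $W_{k+1}=W_k+\beta_kM_k$, where
$\bar\beta/\sqrt\vartheta\le\beta_k\le\bar\beta$ and
$\sum_{k=2}^K|\beta_k^{-1}-\beta_{k-1}^{-1}|\le V_u/\bar\beta$.
\end{itemize}
\end{definition}

\section{Finite-Time Analysis by the Product Rule}\label{sec:analysis}

We treat in turn the operators, a single frame, the momentum, and the actor. The
two assumptions of~\cite{DWC} are in force throughout.

\begin{assump}\label{as:score}
The densities $\pi_W(a|s)$ are positive and differentiable in $W$. For all
$W,W',s,a$,
\[
\nnu{\psi_W(s,a)}\le R_\pi,\qquad
\nnu{\psi_W(s,a)-\psi_{W'}(s,a)}\le L_\pi\nsp{W-W'}.
\]
\end{assump}

\begin{assump}\label{as:mix}
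Each $P_W$ has a stationary law $\mu_W$, and
\[
\tau:=\sup_W\min\Big\{t\ge1:\ \sup_s\|P_W^t(s,\cdot)-\mu_W\|_{\rm TV}\le\tfrac14\Big\}<\infty.
\]
\end{assump}

We take $R_\pi>0$, since otherwise $J$ is constant and there is nothing to
prove. Define
\begin{gather*}
R_v:=R_r/\lambda,\qquad R_A:=\tg[R_r+(1+\gamma)R_v],\qquad
R_g:=R_AR_\pi,\qquad R_q:=\tg R_rR_\pi\le R_g,\\
L:=\tg R_rL_\pi+(1+\gamma)\tg^2R_rR_\pi^2,\qquad
C_F:=R_A[L_\pi+(\mathrm e-1)TR_\pi^2],\\
\bar\tau:=4\tau+\tg,\qquad
D_\star:=R_A(\bar\tau^2R_\pi^2+\bar\tau L_\pi)/T.
\end{gather*}

\subsection{Sizes and Rates of the Basic Operators}

Let $X=(X_W)$ be a family of matrices, functions, or operators. We write
$X\prec(B,\theta)$, and call $B$ a \emph{size} and $\theta$ a \emph{rate} of
$X$, if
\[
\|X_W\|\le B,\qquad \|X_W-X_{W'}\|\le B\,\theta\,R_\pi\nsp{W-W'}
\qquad\text{for all }W,W'.
\]
Here functions carry the supremum norm and operators the induced norm, unless
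another seminorm is named. Matrix values are measured in the nuclear norm. Thus
Assumption~\ref{as:score} says that $\psi\prec(R_\pi,\theta_\pi)$, where
$\theta_\pi:=L_\pi/R_\pi^2$. A family that does not depend on $W$ has rate $0$.

If $X\prec(B,\theta)$ and $Y\prec(B',\theta')$, then
\begin{equation}\label{eq:rules}
XY\prec(BB',\ \theta+\theta'),\qquad
X+Y\prec\Big(B+B',\ \frac{B\theta+B'\theta'}{B+B'}\Big).
\end{equation}
The first rule holds for every bilinear product with $\|XY\|\le\|X\|\|Y\|$,
because
\[
X_WY_W-X_{W'}Y_{W'}=(X_W-X_{W'})Y_W+X_{W'}(Y_W-Y_{W'}).
\]
The second is the triangle inequality. In particular, a sum can be given the
largest rate among its terms.

Mixing is expressed through the seminorm $\no f:=\inf_c\nsup{f-c}$, where $c$
ranges over constants, and through the operators $S_t:=\sum_{i<t}P^i$. The next
lemma is proved in Appendix~\ref{app:types}.

\begin{lemma}\label{lem:types}
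\begin{itemize}
\item[(i)] The discounted quantities satisfy
\begin{align*}
\Pi,\,P&\prec(1,1), & Z&\prec(\tg,\gamma\tg), & V&\prec(\tg R_r,\tg),\\
Q&\prec(\tg R_r,\gamma\tg), & q&\prec(R_q,\tg+\theta_\pi), &
\nabla J&\prec(R_q,(1+\gamma)\tg+\theta_\pi).
\end{align*}
\item[(ii)] For every $t\ge0$,
\begin{alignat*}{2}
P^t&\prec(1,2\tau)&\qquad&\text{from }\nsup{\cdot}\text{ to }\nsup{\cdot},\\
S_t&\prec(2\tau,2\tau)&&\text{from }\no{\cdot}\text{ to }\no{\cdot},\\
I-\mu&\prec(2,\tau)&&\text{from }\no{\cdot}\text{ to }\nsup{\cdot}.
\end{alignat*}
\end{itemize}
\end{lemma}

The last entry of part (i) says precisely that $\nabla J$ is $L$-Lipschitz from
the spectral norm to the nuclear norm. Integrating along a segment gives
\begin{equation}\label{eq:ascent}
J(W')-J(W)\ge\ip{\nabla J(W),W'-W}-\tfrac L2\nsp{W'-W}^2.
\end{equation}

\subsection{Bias, Noise, and Correction of a Single Frame}

We first record the bounds that hold on every sample path. They are proved in
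Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Every critic satisfies $\nsp{v_k}\le R_v$, and every estimate satisfies
$\nnu{G_k}\le R_g$. If $\nsp{W_k-W_{k-1}}\le\ell$ and $TR_\pi\ell\le1$, then
$\nnu{G_k-\widetilde G_k}\le C_F\ell$.
\end{lemma}

Now fix a critic $v$ with $\nsp v\le R_v$, and let $O$ follow $\pi_W$. The
critic error and the frame bias are the functions
\[
\epsilon_W:=\phi^\top v-V_W,\qquad
D_W(s):=\E[\hat g(W,v;O)\mid s_0=s]-g(W).
\]
The following lemma, proved in Appendix~\ref{app:frame}, is the core of the
argument.

\begin{lemma}\label{lem:frame}
The frame bias is given by
\begin{equation}\label{eq:bias}
T\,D=(I-\mu)\,S_T\,q
+\sum_{t<T}\gamma^{T-t}\,P^t\,\Pi\big(\psi\;\PP P^{T-1-t}\epsilon\big).
\end{equation}
Moreover, for all $W,W'$ and every start state,
\begin{itemize}
\item[(i)] $\nsup{D_W}\le(4\tau R_q+\gamma\tg R_\pi\nsup{\epsilon_W})/T$;
\item[(ii)] $\nsup{D_W-D_{W'}}\le D_\star\nsp{W-W'}$;
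\item[(iii)] $\displaystyle\sd\big(\hat g(W,v;O)\big)\le
\frac{R_q(2\sqrt\tau+\tg)+R_\pi\nsup{\epsilon_W}}{\sqrt T}
+\frac{\gamma\tg R_\pi\nsup{\epsilon_W}}{T}$.
\end{itemize}
\end{lemma}

Formula~\eqref{eq:bias} shows why the bias and its Lipschitz constant are both
of order $1/T$. Each factor on the right has a size and a rate independent of
$T$, and the weights $\gamma^{T-t}$ have bounded sum.

\subsection{Momentum Tracking}

Along the iterates, let
$\epsilon_{\rm crit}:=\max_{k\le K}(\E\nsup{\phi^\top v_{k-1}-V_{W_k}}^2)^{1/2}$,
and set
\begin{align*}
\epsilon_{\rm bias}&:=\epsilon_{\rm dist}
 +\frac{4\tau R_q+\gamma\tg R_\pi\epsilon_{\rm crit}}{T},\\
\sigma_\star&:=\frac{R_q(2\sqrt\tau+\tg)+R_\pi\epsilon_{\rm crit}}{\sqrt T}
 +\frac{\gamma\tg R_\pi\epsilon_{\rm crit}}{T}.
\end{align*}
Lemma~\ref{lem:path} gives $\epsilon_{\rm crit}\le R_v+\tg R_r$, so both
constants are bounded uniformly in $K$. The proof of the next lemma is in
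Appendix~\ref{app:track}.

\begin{lemma}\label{lem:track}
Suppose that every step has spectral norm at most a constant $\ell$, with
$TR_\pi\ell\le1$ if $\eta>0$. Then $e_k:=M_k-\nabla J(W_k)$ satisfies, for
$1\le k\le K$,
\begin{equation}\label{eq:track}
\big(\E\nd{e_k}^2\big)^{1/2}\le
\kappa_\dagger\Big[\big(\eta^{k-1}+\sqrt{1-\eta}\big)\sigma_\star
+\frac{\eta C_F\ell}{\sqrt{1-\eta}}\Big]
+\epsilon_{\rm bias}+\frac{\eta D_\star\ell}{1-\eta}.
\end{equation}
\end{lemma}

\subsection{Convergence Rates of the Two Actor Classes}

Write $J^*:=\sup_WJ(W)$, $\Delta_k:=J^*-J(W_k)$, and
$\Delta_{\max}:=J^*-\inf_WJ(W)\le2R_r$. The two theorems are proved in
Appendices~\ref{app:norm} and~\ref{app:unnorm}.

\begin{theorem}[Normalized updates]\label{thm:norm}
Let Assumptions~\ref{as:score} and~\ref{as:mix} hold. Consider a normalized
update, with $TR_\pi\beta\le1$ if $\eta>0$. Then
\begin{equation}\label{eq:norm}
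\begin{split}
\frac1K\sum_{k=1}^K\E\nd{\nabla J(W_k)}
\le{}&\chi\Big[\frac{\Delta_1}{\beta K}+\frac{L\beta}2\Big]
+(1+\chi)\Big[\epsilon_{\rm bias}+\frac{\eta D_\star\beta}{1-\eta}\Big]\\
&+(1+\chi)\kappa_\dagger\Big[\frac{\sigma_\star}{K(1-\eta)}
+\sqrt{1-\eta}\,\sigma_\star+\frac{\eta C_F\beta}{\sqrt{1-\eta}}\Big].
\end{split}
\end{equation}
If $c>0$ and $K\ge(cTR_\pi)^{3/2}$, the schedule $1-\eta=K^{-2/3}$,
$\beta=cK^{-2/3}$ is allowed, and the right side is then at most
\[
\frac{\chi\Delta_1/c+(1+\chi)\kappa_\dagger(2\sigma_\star+cC_F)}{K^{1/3}}
+\frac{\chi cL}{2K^{2/3}}+(1+\chi)(\epsilon_{\rm bias}+cD_\star).
\]
\end{theorem}

\begin{theorem}[Unnormalized updates]\label{thm:unnorm}
Let Assumptions~\ref{as:score} and~\ref{as:mix} hold. Consider an unnormalized
update with $L\bar\beta\le1$. If $\eta>0$, suppose also that
$2TR_\pi R_g\bar\beta\le1$ and $2\eta C_F\bar\beta\le1-\eta$. Put
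$\Lambda:=2\sqrt\vartheta\,\Delta_1+2V_u\Delta_{\max}$. Then
\begin{equation}\label{eq:unnorm}
\begin{split}
\frac1K\sum_{k=1}^K\E\nf{\nabla J(W_k)}
\le{}&\sqrt{\frac{\Lambda}{\bar\beta K}}
+\frac{\sigma_\star}{\sqrt{K(1-\eta^2)}}+\sqrt{1-\eta}\,\sigma_\star\\
&+\frac{2\eta C_F\bar\beta R_g}{\sqrt{1-\eta}}
+\epsilon_{\rm bias}+\frac{2\eta D_\star\bar\beta R_g}{1-\eta}.
\end{split}
\end{equation}
If $0<c\le1/(2C_F)$ and $K\ge(cL)^2$, the schedule $1-\eta=K^{-1/2}$,
$\bar\beta=cK^{-1/2}$ is allowed, and the right side is then at most
\[
\frac{\sqrt{\Lambda/c}+2\sigma_\star+2cC_FR_g}{K^{1/4}}
+\epsilon_{\rm bias}+2cD_\star R_g.
\]
\end{theorem}

\section{Comparison}\label{sec:comparison}

\noindent\textbf{Strength of the bounds.}
The hypotheses of Theorems~\ref{thm:norm} and~\ref{thm:unnorm} are those of
Theorems~9 and~10 of~\cite{DWC}. So are the constants $L$, $C_F$, $R_g$,
$\Lambda$, and $\epsilon_{\rm bias}$. In place of $D_\star$ and $\sigma_\star$,
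that paper has
\begin{align*}
D_F&=\frac{\tau^2\tg^2R_A(46R_\pi^2+5L_\pi)}{T},\\
\bar\sigma&=\frac{R_q(4\sqrt{1+4\tau}+\sqrt2\,\gamma\tg)
+R_\pi\epsilon_{\rm crit}}{\sqrt T}+\frac{\gamma\tg R_\pi\epsilon_{\rm crit}}T.
\end{align*}
Since $\tau,\tg\ge1$, we have $\bar\tau\le5\tau\tg$ and hence $D_\star\le D_F$.
Since $\tg=1+\gamma\tg$ and $2\sqrt\tau+1\le4\sqrt{1+4\tau}$, we have
$\sigma_\star\le\bar\sigma$.

After these two replacements, Theorem~9 of~\cite{DWC} is~\eqref{eq:norm} with
the last two terms of the last bracket multiplied by $\sqrt2$. Theorem~10
is~\eqref{eq:unnorm} with its six terms multiplied by
$1,\sqrt2,2,2,\sqrt2,\sqrt2$. The same factors relate the scheduled bounds.
Both original theorems therefore follow term by term.

\medskip\noindent\textbf{Structure of the proofs.}
Table~\ref{tab:compare} lists the arguments that have been replaced. The
original paper also estimates $\epsilon_{\rm crit}$ more finely and checks that
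Muon and three other updates fit Definition~\ref{def:steps}. Those results serve
to apply the two theorems, are not needed to prove them, and are not revisited
here.

\begin{table}[ht]
\centering\small
\caption{Arguments of~\cite{DWC} and their replacements.}\label{tab:compare}
\medskip
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Estimate & In~\cite{DWC} & Here\\
\midrule
Smoothness of $J$ & Comparison of trajectory laws (App.~C)
 & Product rule on~\eqref{eq:pg}\\
Lipschitz bias & Four-step perturbation argument (App.~I)
 & Product rule on~\eqref{eq:bias}\\
Noise & Moment lemma, oracle lemma, three martingales (Apps.~E, I)
 & One martingale and one covariance bound, from the identity behind~\eqref{eq:bias}\\
Bounded critic & Nonsingularity and inverse identities (Apps.~B, F, G)
 & One inner product\\
Tracking & Telescoped mismatch and two moment bounds (App.~J)
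 & Recursion for $M_k-g(W_k)$ and one moment bound\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusions}

The finite-time bounds of Dong, Wang, and Cui follow from one identity for a
frame, the product rule, and the usual momentum and ascent recursions. The
shorter argument also shows that the mixing time and the discount horizon enter
the drift of the frame bias through their sum rather than their product.

\appendix

\section{Notation}\label{app:notation}

We write $\nsp\cdot$ for the Euclidean or spectral norm, $\nf\cdot$ and
$\ip{\cdot,\cdot}$ for the Frobenius norm and inner product, and $\nnu\cdot$ for
the nuclear norm. They satisfy
\[
\nsp X\le\nf X\le\nnu X,\qquad |\ip{X,Y}|\le\nnu X\nsp Y,\qquad
\nd X\le\min\{\nnu X,\kappa_\dagger\nf X\}.
\]
For a function $f$, $\nsup f$ is the supremum of $|f|$, or of $\nnu f$ if $f$ is
matrix-valued. For a measure $\nu$, $\nu f:=\int f\,d\nu$, viewed as a constant
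function when needed. The distance $\|\nu-\nu'\|_{\rm TV}$ between probability
measures is half the mass of $|\nu-\nu'|$. A sum over $t<T$ starts at $t=0$, and
$0^0=1$.

For random matrices, $\Cov(X,Y):=\E\ip{X-\E X,Y-\E Y}$ and
$\sd(X):=\Cov(X,X)^{1/2}$. The map $\sd$ is a seminorm, and
$\sd(X)^2\le\E\nf{X-c}^2$ for every constant $c$. In particular,
$\sd(f(s))\le\no f$ for any random state $s$.

\section{Proof of Lemma~\ref{lem:types}}\label{app:types}

Fix $W$ and $W'$, and put $\ell:=\nsp{W'-W}$ and $W(x):=W+x(W'-W)$. A prime
denotes evaluation at $W'$.

\medskip\noindent\emph{Part (i).}
Integrating $\nabla\pi_W=\pi_W\psi_W$ along the segment and using Fubini's
theorem gives, for bounded $f$,
\begin{equation}\label{eq:segment}
(\Pi'-\Pi)f=\int_0^1\Pi_{W(x)}\big(\ip{\psi_{W(x)},W'-W}\,f\big)\,dx.
\end{equation}
The inner product has absolute value at most $R_\pi\ell$. Hence $\Pi\prec(1,1)$
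and $P=\Pi\PP\prec(1,1)$. Next, $\|Z\|\le\tg$ and $Z'-Z=\gamma Z'(P'-P)Z$ give
$Z\prec(\tg,\gamma\tg)$. The other four entries follow by
applying~\eqref{eq:rules} and $1+\gamma\tg=\tg$ successively to
\[
V=Z\Pi r,\qquad Q=r+\gamma\PP V,\qquad q=\Pi(\psi Q),\qquad
\nabla J=(1-\gamma)\rho Zq.
\]

For completeness, we check~\eqref{eq:pg} on general spaces. Since $\Pi$ and
$\psi$ are Lipschitz, \eqref{eq:segment} shows that
$(\Pi'-\Pi)f=\ip{\Pi(\psi f),W'-W}+\mathcal O(\ell^2)$ uniformly in the state,
for bounded scalar $f$. Taking $f=1$ gives $\Pi\psi=0$. Subtracting the Bellman
equations gives $V'-V=Z'(\Pi'-\Pi)Q$. Taking $f=Q$ and using
$Z'=Z+\mathcal O(\ell)$ then gives $\nabla V=Zq$ uniformly in the state,
and~\eqref{eq:pg} follows.

\medskip\noindent\emph{Part (ii).}
By Assumption~\ref{as:mix}, there is $t_0\le\tau$ such that each signed measure
$P^{t_0}(s,\cdot)-\mu$ has variation of mass at most $1/2$. These measures
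annihilate constants, so $\no{P^{t_0}f}\le\frac12\no f$. Also $\no{Pf}\le\no f$.
Therefore, for every policy,
\[
\no{P^tf}\le\alpha_t\no f,\qquad
\alpha_t:=2^{-\lfloor t/\tau\rfloor},\qquad\sum_{t\ge0}\alpha_t=2\tau.
\]
This gives the size of $S_t$. The other two sizes follow from
$\nsup{P^tf}\le\nsup f$ and $\nsup{f-\mu f}\le2\no f$.

The operator $P'-P$ also annihilates constants, so
$\nsup{(P'-P)f}\le R_\pi\ell\no f$. In the identity
\[
\big((P')^t-P^t\big)f=\sum_{i+j=t-1}(P')^i(P'-P)P^jf,
\]
the term $(i,j)$ thus has supremum norm at most $\alpha_jR_\pi\ell\no f$ and
seminorm at most $\alpha_i\alpha_jR_\pi\ell\no f$. Summing the first bound over
$j$, and the second over $i$ and $j$, yields
\[
\nsup{((P')^t-P^t)f}\le2\tau R_\pi\ell\no f,\qquad
\no{(S_t'-S_t)f}\le(2\tau)^2R_\pi\ell\no f.
\]
These give the rates of $P^t$ and $S_t$. Finally,
$\nsup{P^tf-\mu f}=\nsup{(I-\mu)P^tf}\le2\alpha_t\no f\to0$. Letting
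$t\to\infty$ in the first inequality bounds $(\mu'-\mu)f$ by
$2\tau R_\pi\ell\no f$, which gives the rate of $I-\mu$. \qed

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

\emph{Critic.}
Drop the index $k$, and write $v=\Phi x$ with $x=X_pr$. By~\eqref{eq:ns},
$E_0=I-HH^\top/c^2$ and $E_{p+1}=E_p^{\kappa_1}$. Hence $0\preceq E_p\preceq I$
and $\nsp{Hx}=\nsp{(I-E_p)r}\le R_r$.

Put $y:=\Phi^\top v$ and $y':=\Phi'^\top v$. As is usual for pathwise
LSTD~\cite{LGM}, $y'$ is $y$ shifted by one place and padded with a zero. Since
$\nsp\Phi\le1$, we have $\nsp{y'}\le\nsp y\le\nsp v$. Thus
\[
\lambda\nsp v^2\le y^\top(y-\gamma y')+\lambda\nsp v^2=y^\top Hx\le R_r\nsp v,
\]
which gives $\nsp v\le R_v$.

\medskip\noindent\emph{Estimator and correction.}
For such a critic, \eqref{eq:estimator} gives
$|\hat\delta_t|\le\tg R_r+(1+\gamma)R_v\le R_A$. So
$F(W):=\hat g(W,v_{k-1};O_k)$ is bounded by $R_g$ and is $R_AL_\pi$-Lipschitz.
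Each $\log\pi_W(a|s)$ is $R_\pi$-Lipschitz, so $|\log w_k|\le TR_\pi\ell\le1$
and $|1-w_k|\le(\mathrm e-1)TR_\pi\ell$. The last claim now follows from
\[
G_k-\widetilde G_k=[F(W_k)-F(W_{k-1})]+(1-w_k)F(W_{k-1}).\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

\emph{The frame identity.}
Write $\psi_t:=\psi(s_t,a_t)$ and $\hat g:=\hat g(W,v;O)$. Define the exact
temporal-difference error, the eligibility trace, and an increment by
\[
\delta_t:=r(s_t,a_t)+\gamma V(s_{t+1})-V(s_t),\qquad
z_t:=\sum_{i=0}^t\gamma^{t-i}\psi_i,\qquad
U_t:=\delta_tz_t-\epsilon(s_t)\psi_t.
\]
Then $\nnu{z_t}\le\tg R_\pi$, and $z_t=\psi_t+\gamma z_{t-1}$ with $z_{-1}=0$.
Substituting $\phi^\top v=V+\epsilon$ in~\eqref{eq:estimator} gives
$\hat\delta_t=\sum_{i=t}^{T-1}\gamma^{i-t}\delta_i
+\gamma^{T-t}\epsilon(s_T)-\epsilon(s_t)$. Multiply by $\psi_t$, sum over $t$,
and exchange the two sums to obtain
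\begin{equation}\label{eq:identity}
T\hat g=\sum_{t<T}q(s_t)+\sum_{t<T}\big[U_t-q(s_t)\big]
+\gamma\,\epsilon(s_T)\,z_{T-1}.
\end{equation}
Let $\E_t$ denote expectation given $s_0,a_0,\dots,s_t$. By~\eqref{eq:values}
and~\eqref{eq:pg}, $\E_t\delta_t=0$, $\E_t\psi_t=0$, and
$\E_t[\delta_t\psi_t]=q(s_t)$. Since $z_{t-1}$ is known at time $t$, it follows
that $\E_tU_t=q(s_t)$. The middle sum in~\eqref{eq:identity} is therefore a
martingale.

Now take expectations. The first sum contributes $(S_Tq)(s_0)$, and the last
term contributes $\sum_{t<T}\gamma^{T-t}\E[\psi_t\,\epsilon(s_T)]$. By
stationarity, $Tg(W)=\mu S_Tq$. The Markov property then
gives~\eqref{eq:bias}.

\medskip\noindent\emph{Parts (i) and (ii).}
Since $R_v+\tg R_r\le R_A$, we have $\epsilon\prec(R_A,\tg)$. Multiplying the
sizes and adding the rates from Lemma~\ref{lem:types}, factor by factor, gives
\begin{align*}
(I-\mu)\,S_T\,q&\prec\big(4\tau R_q,\ \tau+2\tau+(\tg+\theta_\pi)\big),\\
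P^t\,\Pi\big(\psi\;\PP P^{T-1-t}\epsilon\big)
&\prec\big(R_g,\ 2\tau+1+\theta_\pi+2\tau+\tg\big).
\end{align*}
At a given $W$, the second expression has norm at most
$R_\pi\nsup{\epsilon_W}$. As $\sum_{t<T}\gamma^{T-t}\le\gamma\tg$, part (i)
follows. Both rates are at most $\bar\tau+1+\theta_\pi$, and $R_q\le R_g$, so
the sum rule gives
\[
TD\prec\big((\bar\tau-1)R_g,\ \bar\tau+1+\theta_\pi\big).
\]
The Lipschitz constant of $TD$ is thus at most
$R_gR_\pi(\bar\tau^2+\bar\tau\theta_\pi)=TD_\star$, which is part (ii).

\medskip\noindent\emph{Part (iii).}
We bound $\sd$ for each term of~\eqref{eq:identity}. For the first, expand the
variance, count the diagonal twice, and condition on $s_t$:
\begin{align*}
\sd\Big(\sum_{t<T}q(s_t)\Big)^2
&\le2\sum_{t<T}\Cov\Big(q(s_t),\sum_{i=t}^{T-1}q(s_i)\Big)\\
&=2\sum_{t<T}\Cov\big(q(s_t),(S_{T-t}q)(s_t)\big)\le4\tau TR_q^2.
\end{align*}
The last step is the Cauchy--Schwarz inequality with $\no q\le R_q$ and
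$\no{S_{T-t}q}\le2\tau R_q$.

For the second term, $\E_t\delta_t^2$ is the conditional variance of
$r(s_t,a_t)+\gamma V(s_{t+1})$, which is bounded in absolute value by $\tg R_r$.
Hence $(\E\nf{U_t}^2)^{1/2}\le\tg R_q+R_\pi\nsup\epsilon$. Conditional centering
does not increase second moments, and martingale increments are orthogonal. So
the martingale has $\sd$ at most $\sqrt T(\tg R_q+R_\pi\nsup\epsilon)$.

The third term has norm at most $\gamma\tg R_\pi\nsup\epsilon$. Add the three
bounds and divide by $T$. \qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

\emph{Recursion.}
Let $D_k(W)$ be the frame bias $D_W(s_{k,0})$ for the critic $v_{k-1}$. Given
$\F_{k-1}$, the quantities $W_k$, $W_{k-1}$, $v_{k-1}$, and $s_{k,0}$ are fixed,
and $w_k$ is the density of the frame law under $\pi_{W_{k-1}}$ with respect to
that under $\pi_{W_k}$. Therefore
\[
\E[G_k\mid\F_{k-1}]=g(W_k)+D_k(W_k),\qquad
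\E[\widetilde G_k\mid\F_{k-1}]=g(W_{k-1})+D_k(W_{k-1}).
\]
Put $\xi_k:=M_k-\E[M_k\mid\F_{k-1}]$, $b_1:=D_1(W_1)$, and, for $k\ge2$,
\[
b_k:=(1-\eta)D_k(W_k)+\eta\,[D_k(W_k)-D_k(W_{k-1})].
\]
Then $M_1-g(W_1)=\xi_1+b_1$, and~\eqref{eq:icm} becomes
$M_k-g(W_k)=\eta[M_{k-1}-g(W_{k-1})]+\xi_k+b_k$. Hence
\begin{equation}\label{eq:unroll}
e_k=\sum_{j=1}^k\eta^{k-j}\xi_j+\sum_{j=1}^k\eta^{k-j}b_j
+[g(W_k)-\nabla J(W_k)].
\end{equation}
We apply Lemma~\ref{lem:frame} conditionally on $\F_{j-1}$. Its bounds are
affine in $\nsup\epsilon$, so Minkowski's inequality replaces $\nsup\epsilon$ by
$\epsilon_{\rm crit}$ in root mean square.

\medskip\noindent\emph{Noise.}
For $j\ge2$, $\xi_j$ is the conditionally centered version of
$(1-\eta)G_j+\eta(G_j-\widetilde G_j)$. By Lemmas~\ref{lem:path}
and~\ref{lem:frame}(iii), the root mean square of $\nf{\xi_j}$ is at most
$\sigma_\star$ for $j=1$, and at most $(1-\eta)\sigma_\star+\eta C_F\ell$ for
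$j\ge2$. If $\eta=0$, the correction is absent and no condition on $\ell$ is
used. The $\xi_j$ are orthogonal and $\sum_{i\ge0}\eta^{2i}\le1/(1-\eta)$, so
\[
\Big(\E\Big\|\sum_{j=1}^k\eta^{k-j}\xi_j\Big\|_{\mathrm F}^2\Big)^{1/2}
\le\eta^{k-1}\sigma_\star
+\frac{(1-\eta)\sigma_\star+\eta C_F\ell}{\sqrt{1-\eta}}.
\]

\noindent\emph{Bias.}
Put $b:=\epsilon_{\rm bias}-\epsilon_{\rm dist}$. By Lemma~\ref{lem:frame}(i)
and (ii), the root mean square of $\nnu{b_j}$ is at most $b$ for $j=1$, and at
most $(1-\eta)b+\eta D_\star\ell$ for $j\ge2$. Since
$\eta^{k-1}+(1-\eta)\sum_{j=2}^k\eta^{k-j}=1$, the nuclear norm of the second
sum in~\eqref{eq:unroll} has root mean square at most
$b+\eta D_\star\ell/(1-\eta)$. The last term of~\eqref{eq:unroll} has nuclear
norm at most $\epsilon_{\rm dist}$.

To obtain~\eqref{eq:track}, use $\nd\cdot\le\kappa_\dagger\nf\cdot$ for the
noise and $\nd\cdot\le\nnu\cdot$ for the other two terms. \qed

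\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

This is the normalized ascent argument of~\cite{CM}, in the form used
in~\cite{DWC}. By Definition~\ref{def:steps}(i),
\[
\chi\ip{\nabla J(W_k),N_k}\ge\nd{M_k}-\chi\nd{e_k}
\ge\nd{\nabla J(W_k)}-(1+\chi)\nd{e_k}.
\]
Every step has spectral norm at most $\beta$, so~\eqref{eq:ascent} gives
\[
\nd{\nabla J(W_k)}\le
\chi\Big[\frac{\Delta_k-\Delta_{k+1}}\beta+\frac{L\beta}2\Big]
+(1+\chi)\nd{e_k}.
\]
Average over $k$ and take expectations. Lemma~\ref{lem:track} with $\ell=\beta$,
together with $\Delta_{K+1}\ge0$ and $\sum_k\eta^{k-1}\le1/(1-\eta)$,
yields~\eqref{eq:norm}. Under the schedule, the condition $TR_\pi\beta\le1$ is
$K\ge(cTR_\pi)^{3/2}$. The second bound follows by substitution and
$\eta\le1$. \qed

\section{Proof of Theorem~\ref{thm:unnorm}}\label{app:unnorm}

The two steps follow~\cite{DWC}.

\medskip\noindent\emph{Bounded steps.}
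We claim that $\nf{M_k}\le2R_g$. This is clear if $k=1$ or $\eta=0$. Otherwise,
assume it for $k-1$. The previous step then has spectral norm at most
$\ell:=2\bar\beta R_g\le1/(TR_\pi)$. By Lemma~\ref{lem:path}
and~\eqref{eq:icm},
\[
\nf{M_k}\le2\eta R_g+(1-\eta)R_g+2\eta C_F\bar\beta R_g\le2R_g.
\]
So Lemma~\ref{lem:track} applies with $\ell=2\bar\beta R_g$. We use it in the
Frobenius norm, where $\kappa_\dagger=1$.

\medskip\noindent\emph{Ascent.}
By~\eqref{eq:ascent} and $L\beta_k\le1$,
\[
\frac2{\beta_k}(\Delta_k-\Delta_{k+1})
\ge2\ip{\nabla J(W_k),M_k}-\nf{M_k}^2=\nf{\nabla J(W_k)}^2-\nf{e_k}^2.
\]
Summation by parts bounds the sum of the left sides by
\[
\frac{2\Delta_1}{\beta_1}
+2\Delta_{\max}\sum_{k=2}^K|\beta_k^{-1}-\beta_{k-1}^{-1}|
\le\frac\Lambda{\bar\beta}.
\]
Jensen's inequality now gives
\[
\frac1K\sum_{k=1}^K\E\nf{\nabla J(W_k)}
\le\sqrt{\frac\Lambda{\bar\beta K}}
+\Big(\frac1K\sum_{k=1}^K\E\nf{e_k}^2\Big)^{1/2}.
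\]
Insert~\eqref{eq:track}, apply Minkowski's inequality to the average over $k$,
and use $\sum_k\eta^{2(k-1)}\le1/(1-\eta^2)$. This proves~\eqref{eq:unnorm}.

Under the schedule, $K\ge(cL)^2$ gives $L\bar\beta\le1$. The other two
conditions follow from $2C_F\bar\beta\le K^{-1/2}=1-\eta$ and
$TR_\pi R_g\le C_F$. Substitution, with $1-\eta^2\ge1-\eta$, gives the second
bound. \qed

\end{document}
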